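# Hardness of Approximation for the Convex Multiplicative Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem

$$\min\{f_1(x)\cdots f_q(x): x\in X\},$$

where the factors are convex and positive on the compact convex set $X\subset\mathbb R^n$. For fixed $q$ the linear case has a fully polynomial approximation scheme. We show that this does not extend to the convex case unless P = NP. For two convex quartic polynomials on the unit cube, with integer coefficients of size $O(n)$, it is NP-hard to approximate the optimal value within a factor $2^{2^{n/3}}$. The hard instances have doubly exponentially small values, and lower degrees admit an approximation scheme.

In the linear case with $L$-bit data, relative error $\varepsilon$ is reached with $(L/\sqrt\varepsilon)^{q-1}$ linear programs, up to a factor polynomial in the dimensions. Under the Strong Exponential Time Hypothesis, no running time polynomial in $L$ and $1/\varepsilon$ improves on this expression. A strongly polynomial approximation scheme exists for fixed $q$ when the constraint matrix has small integer entries. For general matrices, one would solve 3-SAT with polynomially many arithmetic operations.

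**Key words.** Multiplicative programming, global optimization, approximation scheme, convex polynomial, computational complexity.

## 1. Introduction

We study the minimization of a product of $q\ge2$ positive convex functions over a compact convex set. We denote this problem by $(MP)$ and its optimal value by $F^*$. In the *linear case* the factors are affine and the set is a polytope.

Konno and Kuno (1992) treated $(MP)$ by parametric programming. Thoai (1991) projected it onto the space of factor values and gave an outer approximation method, which is finite in the linear case and convergent in the convex case; see also Kuno *et al.* (1993). Their experiments suggested that a problem with few factors is not much harder than a convex program.

Matsui (1996), following Pardalos and Vavasis (1991), proved NP-hardness for two linear factors, but with an exponentially small gap. Fully polynomial approximation schemes for the linear case were then given by Kern and Woeginger (2007), Goyal *et al.* (2011) and Mittal and Schulz (2013). Goyal and Ravi (2013) treated low-rank quasi-concave objectives over convex sets. The work in these schemes grows with the logarithm of the ratio between the largest and smallest values of the factors.

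The purpose of this article is to show that this dependence belongs to the problem itself. The results are as follows.

(a) The product of two convex quartics is NP-hard to approximate within a doubly exponential factor, even over a cube or a simplex (Theorem 3). The instances have doubly exponentially small values. Over polytopes, lower degrees admit an approximation scheme.

(b) In the linear case, the bound $(L/\sqrt\varepsilon)^{q-1}$ cannot be improved by a running time polynomial in $L$ and $1/\varepsilon$, unless the Strong Exponential Time Hypothesis fails. Under the Exponential Time Hypothesis, the exponent must grow linearly in $q$ even for exponentially large approximation ratios (Theorem 4).

(c) Two linear factors are NP-hard to approximate when the coefficients are powers of two with binary exponents (Theorem 1). This is an obstacle to strongly polynomial approximation. For fixed $q$ it disappears when the constraint matrix has small integer entries, whatever the other data (Theorem 2).

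If nonlinear constraints are allowed, Matsui's gap can be enlarged simply by squaring both factors repeatedly. In (a) this device is unavailable, since the degree is fixed and the constraints are linear. To our knowledge, the lower bounds in (a)–(c) are new.

Several ideas are borrowed. Our basic system is a hyperbolic version of the reflections of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). Linear programs with doubly exponential coefficients were used against interior point methods by Allamigeon *et al.* (2018). Repeated squaring by convex constraints is classical (cf. Ramana (1997)). Convexification by added quartic terms appears in Ahmadi *et al.* (2013).

Section 2 contains the known upper bound and the basic construction. The linear and convex cases are treated in Sections 3 and 4. Section 5 gives an example for outer approximation, and Section 6 deals with more than two factors.

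## 2. The Basic Construction

A *$\rho$-approximation* is a number $V$ with $F^*\le V\le\rho F^*$. In the linear case, $m$ denotes the number of variables plus the number of constraints, and $L$ the largest binary length of a coefficient.

We first record an upper bound, which is essentially known from the parametric approach.

PROPOSITION 1. *Let $q$ be fixed, $0<\varepsilon\le1$, and $0<l_i\le f_i\le u_i$ on $X$. Put $\Gamma=1+\max_i\ln(u_i/l_i)$. A $(1+\varepsilon)$-approximation is obtained by solving $O((\Gamma/\sqrt\varepsilon)^{q-1})$ convex programs $\min\{\sum_i\lambda_if_i(x):x\in X\}$.*

*Proof.* Let $\theta$ be the largest power of two with $\theta^2\le\varepsilon/q$. Put $\lambda_q=1$. For $i<q$, let $\lambda_i$ run through the numbers $2^e(1+j\theta)$, with integers $e$ and $0\le j<1/\theta$, that lie in $[l_q/u_i,\,2u_q/l_i]$.

Let $x^*$ be optimal. For one of these choices, all $t_i=\lambda_if_i(x^*)/f_q(x^*)$ lie in $[1,1+\theta]$. If $\bar t$ is their arithmetic mean, Taylor's formula gives $\ln t_i\ge\ln\bar t+(t_i-\bar t)/\bar t-\theta^2/2$. Hence $\bar t^{\,q}\le e^{\varepsilon/2}\prod t_i$. A minimizer $x$ of the weighted sum therefore satisfies

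$$\prod\lambda_if_i(x)\le\Big(\frac1q\sum\lambda_if_i(x^*)\Big)^q\le(1+\varepsilon)\prod\lambda_if_i(x^*).\qquad□$$

In the linear case Cramer's rule gives $\Gamma\le m^{O(1)}L$. Thus $m^{O(1)}(L/\sqrt\varepsilon)^{q-1}$ linear programs suffice.

Now let $R_1,\dots,R_k>1$. The *chain* with these parameters is the system

$$R_jv_j=z_{j-1},\qquad v_j+s_j+t_j=R_jy_{j-1},\qquad y_j=v_j+s_j,\qquad z_j=v_j+t_j\tag{2.1}$$

for $j=1,\dots,k$, in nonnegative variables. We write $\Lambda_j=R_1\cdots R_j$ and $\Lambda_0=1$.

PROPOSITION 2. (a) *Every solution of* (2.1) *satisfies*

$$y_kz_k=y_0z_0+\sum_{j=1}^k s_jt_j.\tag{2.2}$$

(b) *Suppose that $R_{j+1}\ge R_j^2$ for all $j$. Then $\Lambda_k\le R_k^2/R_1$, and for each $\xi\in\{0,1\}^k$ there is a solution with the following properties:*

- *$y_0=z_0=1$, and $s_jt_j=0$ for all $j$;*
- *$s_j\ge R_1-1/R_1$ if $\xi_j=1$, and $t_j\ge R_1-1/R_1$ if $\xi_j=0$;*
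- *all variables are at most $\Lambda_k$, and $y_k,z_k\ge1/\Lambda_k$.*

(c) *Suppose that $R_j\le R_{j+1}\le R_j^2$ for all $j$. Let $y,z>0$ with $R_k^{-2}\le y/z\le R_k^2$. Then there is a solution with $(y_k,z_k)=(y,z)$ and $y_0,z_0\ge\sqrt{yz}/R_1$ in which all variables are at most $R_k\sqrt{yz}$.*

*Proof.* (a) We have $y_jz_j=v_j(v_j+s_j+t_j)+s_jt_j=y_{j-1}z_{j-1}+s_jt_j$.

(b) By induction $\Lambda_{j-1}\le R_j/R_1$, which gives the first claim. Suppose that $y_{j-1},z_{j-1}\in[1/\Lambda_{j-1},\Lambda_{j-1}]$. Then $R_jy_{j-1}\ge R_1$ and $v_j=z_{j-1}/R_j\le1/R_1$. Give the value $R_jy_{j-1}-v_j$ to $s_j$ if $\xi_j=1$ and to $t_j$ if $\xi_j=0$, and set the other variable to zero. Then $y_j,z_j$ are the numbers $R_jy_{j-1}$ and $v_j$ in some order, and both lie in $[1/\Lambda_j,\Lambda_j]$.

(c) For $j=k,\dots,1$ take $v_j=\min\{y_j,z_j\}$. This determines $s_j,t_j,y_{j-1},z_{j-1}$ and preserves the product. Write $\theta_j=\sqrt{y_j/z_j}$, so that $\theta_{j-1}=\max\{\theta_j,1/\theta_j\}/R_j$. If $\theta_j\in[R_j^{-2},R_j^2]$, then $\theta_{j-1}\in[R_j^{-1},R_j]$, and for $j>1$ this interval is contained in $[R_{j-1}^{-2},R_{j-1}^2]$. The assertions follow by induction. □

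We call the solution in (b) the *solution associated with $\xi$*. By (2.2), a single product measures the violation of $k$ complementarity conditions.

Let $\varphi$ be a formula in conjunctive normal form in $\xi_1,\dots,\xi_k$. Its clauses are nonempty sets of literals. For a clause $C$ put

$$\sigma_C=\sum_{\xi_j\in C}s_j+\sum_{\neg\xi_j\in C}t_j.$$

PROPOSITION 3. *Let $\varphi$ be unsatisfiable, with at most $d$ literals per clause. If $\sigma_C\ge\gamma>0$ for all $C$, then $s_j\ge\gamma/d$ and $t_j\ge\gamma/d$ for some $j$.*

*Proof.* Set $\xi_j=1$ exactly when $s_j\ge\gamma/d$. Some clause $C$ is false, and some term of $\sigma_C$ is at least $\gamma/d$. As $C$ is false, this term is a $t_j$ with $\xi_j=1$. □

## 3. The Linear Case

THEOREM 1. *Consider linear problems with two factors whose nonzero coefficients have the form $\pm2^e$, the integers $e$ being written in binary. It is NP-hard to distinguish $F^*=1$ from $F^*>2^{2^m}$.*

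*Proof.* Let $\varphi$ be an instance of 3-SAT, and let $R_j=2^{2^{h+j-1}}$. Minimize $y_kz_k$ subject to (2.1), the equations $y_0=z_0=1$, the inequalities $\sigma_C\ge R_1/4$, and the upper bound $R_k^2$ on all variables. The size $m$ does not depend on $h$, and we take $h=m$.

The feasible set is nonempty, since it contains the midpoint of the solutions associated with $(0,\dots,0)$ and $(1,\dots,1)$. By (2.2) the objective is at least $1$, so both factors are positive.

If $\xi$ satisfies $\varphi$, its associated solution is feasible and has value $1$. If $\varphi$ is unsatisfiable, Proposition 3 and (2.2) give $F^*\ge R_1^2/144>2^{2^m}$. □

The coefficients of this instance can be generated by polynomially many multiplications. We obtain the following consequence.

COROLLARY. *Suppose that a $2^{2^m}$-approximation for two linear factors can always be computed with $m^{O(1)}$ rational arithmetic operations and comparisons. Then 3-SAT can be decided with polynomially many such operations.*

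By Allender *et al.* (2009), the conclusion is the inclusion $\mathrm{NP}\subseteq\mathrm P^{\mathrm{PosSLP}}$.

The large numbers in Theorem 1 must occur in the constraint matrix. To show this we use two published results.

(i) For an integer matrix $A$, a linear program over $\{x:Ax=b,\ x\ge0\}$ can be solved with a number of arithmetic operations polynomial in the binary size of $A$ alone (Tardos (1986)).

(ii) Given $0\ne w\in\mathbb Q^N$ and an integer $K\ge2$, one can compute a decomposition $w=\sum_{r=1}^p\lambda_ru_r$ with $p\le N$, $\lambda_r>0$ and nonzero integer vectors $u_r$ such that

$$\|u_r\|_\infty\le U,\qquad\lambda_{r+1}\|u_{r+1}\|_\infty\le\lambda_r/K.$$

Both $\log U$ and the number of arithmetic operations are polynomial in $N$ and $\log K$ (Frank and Tardos (1987)).

THEOREM 2. *Let $q$ be fixed and $0<\varepsilon\le1$. Let $X=\{x:Ax=b,\ x\ge0\}$ be a nonempty polytope with $A$ integral, and let $f_i(x)=c_i^Tx+d_i$ be positive on $X$. A point of value at most $(1+\varepsilon)F^*$ can be found with a number of arithmetic operations polynomial in $1/\varepsilon$ and the binary size of $A$, for arbitrary rational $b,c_i,d_i$.*

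*Proof.* We may assume that $A$ has full row rank. Let $\Delta\ge1$ be Hadamard's bound on its subdeterminants. The objective is quasi-concave, so some vertex $x^*$ is optimal.

Fix $i$, and let $w\in\mathbb Q^N$ list $d_i$ and all products $c_{ij}b_l$. By Cramer's rule, $f_i(x^*)=z^Tw/D$, where $z$ is integral, $\|z\|_\infty\le\Delta$ and $1\le D\le\Delta$.

Apply (ii) with $K=2N\Delta+1$, and let $r$ be the first index with $z^Tu_r\ne0$. The later terms contribute at most $N\Delta\lambda_r/(K-1)=\lambda_r/2$ to $z^Tw$ in absolute value. Hence

$$f_i(x^*)\in[\lambda_r/(2\Delta),\ KU\lambda_r].$$

Cover each of these $p$ intervals by a geometric progression of ratio $1+\varepsilon/(2q)$. This gives a list of polynomially many positive numbers. One of them, $\gamma_i$, satisfies $\gamma_i\le f_i(x^*)\le(1+\varepsilon/(2q))\gamma_i$.

For each $q$-tuple from the lists, minimize $\sum_if_i(x)/\gamma_i$ by (i). For the right tuple, the inequality of the means shows that the minimizer has value at most $(1+\varepsilon/(2q))^q\prod\gamma_i\le(1+\varepsilon)F^*$. □

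In particular, multiplicative network flow problems with a fixed number of factors have a strongly polynomial approximation scheme.

## 4. The Convex Case

We now let the factors be polynomials that are convex on $\mathbb R^n$, and let $X$ be a polytope.

A convex polynomial of degree at most three has a constant Hessian, so it is at most quadratic. Its minimum over $X$ has polynomial length and is computable in polynomial time (Kozlov *et al.* (1979)). Proposition 1 then gives a fully polynomial approximation scheme for fixed $q$. The next degree behaves differently.

THEOREM 3. *Let $X$ be the cube $[0,1]^n$ or the simplex $\{x\ge0:\sum x_i\le1\}$. The input consists of an integer $t$, written in binary, and two polynomials $f_1,f_2$ of degree four. These are convex and positive on $\mathbb R^n$ and have integer coefficients of absolute value $O(n)$. It is NP-hard to distinguish*

$$F^*\le2^{-t}\qquad\text{from}\qquad F^*>2^{2^{n/3}}\cdot2^{-t}.$$

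The proof replaces the coefficients of the chain by variables. These variables are held at the required values by a convex quartic with small coefficients, which we construct first.

Let $\beta_0=2^{-7}$ be a constant, and let $w=(\alpha_1,\dots,\alpha_M,\beta_1,\dots,\beta_M)$ be variables. Define

$$E_j=\alpha_j-\beta_{j-1}+\beta_{j-1}\beta_j,\qquad E_j'=\beta_j-\beta_{j-1}\alpha_j,\qquad G=\sum_{j=1}^M(\alpha_j^2+\beta_j^2-\beta_{j-1}\alpha_j),$$

$$P(w)=\sum_{j=1}^M(E_j^2+E_j'^2)+128\,G^2.\tag{4.1}$$

Let $B_0=2^7$ and $B_j=B_{j-1}^2+1$, so that $B_j\ge2^{7\cdot2^j}$. We write $|\cdot|$ for the Euclidean norm.

PROPOSITION 4. *The polynomial $P$ vanishes at a point $w^*$ with $\beta_j^*=1/B_j$ and $0<\alpha_j^*\le1/B_{j-1}$. For all $w$,*

$$\nabla^2P(w)\succeq\tfrac1{10}(1+|w|^2)I,\qquad P(w)\ge\tfrac1{20}|w-w^*|^2.\tag{4.2}$$

*Proof.* The equations $E_j=E_j'=0$ are solved by

$$\alpha_j=\frac{\beta_{j-1}}{1+\beta_{j-1}^2},\qquad\beta_j=\frac{\beta_{j-1}^2}{1+\beta_{j-1}^2}.$$

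Since $G=\sum_j(\alpha_jE_j+\beta_jE_j')$, the polynomial $P$ vanishes at this point.

To estimate the Hessian, put $\hat w=(\beta_0,w)$ and $r=|\hat w|$. Let $h$ be a unit direction whose $\beta_0$-component is zero. The vector of all $E_j,E_j'$ is $E=H\hat w+N(\hat w,\hat w)$, where

$$H\hat w=(\alpha_j-\beta_{j-1},\ \beta_j)_j,\qquad N(\hat w,\hat w')=(\beta_{j-1}\beta_j',\ -\beta_{j-1}\alpha_j')_j.$$

From $(a\pm b)^2\le2a^2+2b^2$ we get $|H\hat w|\le2r$ and $|Hh|^2\ge1/3$. Also $|N(a,b)|\le|a||b|$. Using $|a+b|^2\ge|a|^2/2-|b|^2$, we bound the second derivative of $|E|^2$ in direction $h$:

$$\begin{aligned}2|Hh+N(\hat w,h)+N(h,\hat w)|^2+4E^TN(h,h)&\ge\tfrac13-8r^2-4(2r+r^2)\\&\ge\tfrac16-108r^2.\end{aligned}$$

The last step uses $8r\le\frac16+96r^2$.

Regard $G$ as a quadratic form in $\hat w$. Since $\sum_j|\beta_{j-1}\alpha_j|\le r^2/2$, we have $G(\hat w)\ge r^2/2-\beta_0^2$. In the same way, $1/2\le G(h)\le3/2$. Hence the second derivative of $G^2$ is at least $4G(\hat w)G(h)\ge r^2-6\beta_0^2$.

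Altogether, the second derivative of $P$ is at least $\frac16-\frac3{64}+20r^2\ge(1+r^2)/10$. This proves the first inequality in (4.2). The second follows because $w^*$ minimizes $P$. □

*Proof of Theorem 3.* Let $\varphi$ be an instance of 3-SAT with $k$ variables and $\nu$ clauses. Put $g=7k+\nu+12$ and $M=g+k+5$. The variables are $x=(w,u)$, where $u$ consists of the $5k+2$ variables of a chain and one slack $e_C$ for each clause. Thus $n=3g$.

Consider the *residuals*

$$\begin{gathered}y_0-\beta_M,\qquad z_0-y_0,\\v_j-\beta_{g+j}z_{j-1},\qquad\beta_{g+j}(v_j+s_j+t_j)-y_{j-1},\\y_j-v_j-s_j,\qquad z_j-v_j-t_j,\\2\beta_{g+1}(\sigma_C-e_C)-y_0,\end{gathered}\tag{4.3}$$

for all $j=1,\dots,k$ and all clauses $C$. Let $S(x)$ be the sum of their squares, and define

$$\Phi=S+8n|u|^4+640nP(w),\qquad f_1=\Phi+(\beta_{M-2}y_k)^2,\qquad f_2=\Phi+(\beta_{M-2}z_k)^2.$$

We use the constants

$$R_j=B_{g+j},\qquad\Lambda=B_{g+k+1},\qquad\omega=\beta_{M-2}^*,\qquad\mu=\beta_M^*.$$

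They satisfy

$$R_{j+1}\ge R_j^2,\qquad\Lambda_k\le\Lambda/R_1,\qquad\Lambda\ge8n^3,\qquad\omega\le\Lambda^{-4},\qquad\mu\le\omega^4.\tag{4.4}$$

*Convexity and positivity.* Squares of affine residuals are convex. Each remaining square in $S$, and the last term of $f_i$, has the form $p^2$ with $p=\beta\,\ell(u)+\ell'(u)$. Here $\beta$ is a coordinate of $w$, and $\ell,\ell'$ are linear forms with $|\ell|\le4$ and $|\ell'|\le1$. There are at most $n$ such terms in $f_i$.

We have $|p|\le4(1+|w|)|u|$. The second derivative of $p^2$ in a direction $(h_w,h_u)$ is therefore at least

$$-16|p||h_w||h_u|\ge-64(1+|w|^2)|h_w|^2-32|u|^2|h_u|^2.$$

By (4.2) and $\nabla^2|u|^4\succeq4|u|^2I$, the last two terms of $\Phi$ compensate $n$ such contributions. Thus $f_1$ and $f_2$ are convex.

If $\Phi$ vanished, we would have $u=0$, $w=w^*$ and $y_0=\mu>0$, which is impossible. So both factors are positive.

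*Satisfiable formulas.* Take the solution associated with a satisfying assignment, and put $e_C=\sigma_C-R_1/2\ge0$. Multiply all these values by $\mu$ to obtain $u$, and take $w=w^*$. Then $S=P=0$, and

$$y_kz_k=\mu^2,\qquad y_k,z_k\ge\mu/\Lambda.$$

All coordinates of $u$ lie in $[0,\Lambda\mu]$, and those of $w^*$ are positive with sum at most $1/32$. So the point belongs to the simplex, and hence also to the cube. By (4.4),

$$\Phi\le8n^3\Lambda^4\mu^4\le(\omega\mu/\Lambda)^2.$$

Consequently $f_1\le2(\omega y_k)^2$ and $f_2\le2(\omega z_k)^2$, and

$$F^*\le4(\omega\mu)^4.\tag{4.5}$$

*Unsatisfiable formulas.* We claim that

$$f_1(x)f_2(x)>R_1^2(\omega\mu)^4\quad\text{for all }x\ge0.\tag{4.6}$$

Suppose that this fails at $x$. As $f_1f_2\ge\Phi^2$, we have $\Phi\le\zeta^2$, where $\zeta=\Lambda\omega\mu<1$. Thus every residual has absolute value at most $\zeta$, and $|u|\le1$. By (4.2), $|w-w^*|\le\zeta/4$. After replacing $w$ by $w^*$, every residual has absolute value at most $2\zeta$.

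Divide $u$ by $\mu$, keeping the names of its coordinates. The following equations then hold with error at most $\delta=2\Lambda\omega\le2\Lambda^{-3}$:

$$\begin{gathered}y_0=1,\qquad z_0=y_0,\qquad v_j=z_{j-1}/R_j,\qquad(v_j+s_j+t_j)/R_j=y_{j-1},\\y_j=v_j+s_j,\qquad z_j=v_j+t_j,\qquad2(\sigma_C-e_C)/R_1=y_0.\end{gathered}$$

By induction, each of $z_{j-1}/R_j$, $v_j$, $y_j$, $z_j$ is at least $1/\Lambda_j-(2j+2)\delta$. By (4.4) this is at least $1/\Lambda$, and also $y_0\ge1/\Lambda$. The errors in the chain equations are therefore relative errors of at most $\theta=\Lambda\delta$, and we obtain

$$y_jz_j\ge(1-\theta)^2(v_j+s_j)(v_j+t_j)\ge(1-\theta)^4(y_{j-1}z_{j-1}+s_jt_j).$$

Since $(1-\theta)^{4k}\ge1/2$, it follows that $y_kz_k\ge s_jt_j/2$ for every $j$.

The clause equations give $\sigma_C\ge R_1(1-2\delta)/2\ge R_1/4$. By Proposition 3, $y_kz_k\ge R_1^2/288$. Finally, $\beta_{M-2}\ge\omega-\zeta/4\ge\omega/2$. Undoing the scaling, we find

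$$f_1f_2\ge(\omega/2)^4\mu^4(R_1^2/288)^2>R_1^2(\omega\mu)^4,$$

because $R_1^2>2^{21}$. This contradiction proves (4.6).

*The threshold.* Multiply both factors by $2^{14}$. Their coefficients become integers of absolute value $O(n)$.

Run the recurrence for $B_j$ in floating-point arithmetic, with binary exponents and $2M+10$ significant bits. At each step the error in the logarithm at most doubles, apart from rounding. So every $B_j$ is found within one percent, and in polynomial time we obtain an integer $t$ with

$$2^{30}(\omega\mu)^4\le2^{-t}\le2^{34}(\omega\mu)^4.$$

By (4.5), a satisfiable formula gives $F^*\le2^{-t}$. By (4.6), an unsatisfiable one gives $F^*>2^{-6}R_1^2\,2^{-t}\ge2^{2^g}2^{-t}$. □

Very small values cannot be avoided in Theorem 3. If the factors are bounded below by $2^{-\mathrm{poly}(n)}$, then Proposition 1 and the ellipsoid method give an approximation scheme.

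The product also plays an essential part. For a single convex factor, either answer to the question whether $F^*\le2^{-t}$ is certified by a real Kuhn–Tucker point. NP-hardness for one factor would therefore place coNP in the class $\exists\mathbb R$, which is not expected.

## 5. An Illustrative Example

For outer approximation methods, the chain gives a lower bound that needs no complexity hypothesis.

EXAMPLE. Let $R\ge2$ and $R_j=R^{2^{j-1}}$. Minimize $y_kz_k$ subject to (2.1) and $y_0=z_0=1$. Then $m=O(k)$ and $F^*=1$.

The master problem of Thoai (1991) has the feasible set $D\subset\mathbb R^2$ of all points that dominate some attainable pair $(y_k,z_k)$. The associated solutions give $2^k$ optimal points

$$p_e=(R^e,R^{-e}),\qquad e\text{ odd},\quad|e|<2^k.$$

For $R=k=2$ these are $(8,\frac18)$, $(2,\frac12)$, $(\frac12,2)$ and $(\frac18,8)$.

The method starts with a box $[0,\gamma_1]\times[0,\gamma_2]$ that contains the optimal points, and adds cuts valid for $D$. Its lower bound exceeds $4/R^4$ only after all the points $2p_e/R^2$ have been removed.

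Since $D$ is closed upwards, a cut that removes such a point has the form $ay+bz\ge1$ with $a,b\ge0$. Suppose that one cut removes the points with indices $e$ and $e'\ge e+4$. Then $aR^{e'}<R^2/2$ and $bR^{-e}<R^2/2$. Hence $aR^{e+2}+bR^{-e-2}<1$, so the cut also removes $p_{e+2}\in D$, which is impossible.

Thus each cut removes at most two of the points. Whatever cuts are chosen, at least $2^{k-1}$ are needed to certify a ratio better than $R^4/4$, and $R$ is arbitrary.

## 6. The Problem with More than Two Factors

We return to the linear case with ordinary binary coefficients. Each additional factor will carry one further chain. The chains are coupled by a polyhedral substitute for the geometric mean.

PROPOSITION 5. *Let $Q=2^r$, $\eta=2^{-p}$ and $B=2^{2^\ell}$, with integers $r,p\ge1$ and $\ell\ge0$. There is a linear system $\mathcal M(Y_1,\dots,Y_Q;Z)$ in nonnegative variables, of size $O(Q(p+\ell))$ and with coefficients of length $O(p+2^\ell)$, that has the following properties.*

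(a) *Every solution satisfies $Z^Q\le\prod Y_i$.*

(b) *If all $Y_i\in[1/B,B]$ and $0\le Z\le(1+\eta)^{-r}(\prod Y_i)^{1/Q}$, then there is a solution with all variables at most $B^2$.*

*Proof.* Take a complete binary tree with leaves $Y_i$ and a variable at each inner node. To each inner node attach a chain with parameters

$$1+\eta,\ 1+2\eta,\ 1+4\eta,\ \dots,\ 2,\ 4,\ 16,\ \dots,\ B.$$

Identify its last pair with the variables of the two children, and require the variable of the node to be at most $y_0$ and $z_0$. Require $Z$ to be at most the variable of the root. Then (a) follows from (2.2).

For (b), give a node of height $i$ the geometric mean of its leaves divided by $(1+\eta)^i$. The ratio of two siblings lies in $[B^{-2},B^2]$. Each parameter is at most the square of its predecessor, so Proposition 2(c) completes the chains. □

For an integer $h$ define

$$a_h=\begin{cases}(1-2^{h-1})^{-1},&h<0,\\2^{2^h},&h\ge0,\end{cases}\qquad\tau_h=\begin{cases}2^{h-1},&h<0,\\a_h/2,&h\ge0.\end{cases}$$

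Then $a_{h+1}\ge a_h^2$ and $\tau_h\le a_h-1/a_h$ for all $h$.

PROPOSITION 6. *Fix $q\ge2$ and $d$. Let $\varphi$ have $(q-1)k$ variables and distinct clauses of at most $d$ literals. Let $|h|\le k$ and $\kappa=\tau_h/(2d)$. In time $k^{O(1)}2^{h+k}$ one can construct a feasible linear problem with $q$ positive factors and*

$$m=k^{O(1)},\qquad L=O(2^{h+k}+k),$$

*for which any $\rho$-approximation with $\rho<1+\kappa^2$ decides whether $\varphi$ is satisfiable.*

*Proof.* Let $Q=2^r$ be the least power of two with $Q\ge q$. Let $\eta$ be the largest power of two not exceeding $\min\{1,\kappa^2\}/(4rq)$. Let $\ell$ be the least integer with $2^\ell\ge1+qQ2^{h+k}$, and put $B=2^{2^\ell}$.

Divide the variables of $\varphi$ into $q-1$ blocks of size $k$. For block $i$ take a chain with parameters $R_j=a_{h+j-1}$, initial pair $(1,1)$ and last pair $(y^i,z^i)$. Using the variables $s,t$ of these chains, impose $\sigma_C\ge\tau_h/2$ for every clause.

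Introduce $Y_1,\dots,Y_q\in[1/B,B]$. For each $i<q$ impose

$$\mathcal M(Y_i,1,\dots,1;\,y^i),\qquad\mathcal M((Y_l)_{l\ne i},1,\dots,1;\,z^i),\tag{6.1}$$

where the ones fill up the $Q$ arguments. Bound all variables by $B^2$, and minimize $Y_1\cdots Y_q$. The bounds on $m$, $L$ and the construction time follow from Proposition 5.

Given any assignment, take the associated solutions of the $q-1$ chains. Then $y^iz^i=1$ and $|\log_2y^i|\le2^{h+k}$. Put $\lambda=(1+\eta)^{rQ}<2$ and

$$Y_i=\lambda(y^i)^Q\quad(i<q),\qquad Y_q=\lambda\prod_{i<q}(y^i)^{-Q}.$$

These numbers lie in $[1/B,B]$, and $\prod_{l\ne i}Y_l=\lambda^{q-1}(z^i)^Q$ for $i<q$. By Proposition 5(b), the systems (6.1) can be satisfied. We obtain a point that meets all constraints except possibly those of the clauses. The midpoint of the points for the two constant assignments meets these as well, so the problem is feasible.

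If the assignment satisfies $\varphi$, its own point is feasible. Hence

$$F^*\le\lambda^q\le\exp\big(Q\min\{1,\kappa^2\}/4\big)\le(1+\kappa^2)^{Q/2}.$$

Now let $\varphi$ be unsatisfiable. At any feasible point, Proposition 3 and (2.2) give $y^iz^i\ge1+\kappa^2$ for some $i$. By Proposition 5(a),

$$Y_1\cdots Y_q\ge(y^iz^i)^Q\ge(1+\kappa^2)^Q.$$

The ratio of the two bounds is at least $1+\kappa^2$. □

We use the hypotheses of Impagliazzo and Paturi (2001), stated for formulas with $K$ variables. The *Exponential Time Hypothesis* (ETH) says that, for some $\gamma>0$, 3-SAT cannot be decided in time $O(2^{\gamma K})$. The *Strong Exponential Time Hypothesis* (SETH) says that, for every $\gamma<1$, there is a $d$ such that $d$-SAT cannot be decided in time $O(2^{\gamma K})$.

THEOREM 4. *Consider the linear case of $(MP)$ with $q$ factors.*

(a) *Assume SETH and fix $q\ge2$. Let $T(L,\varepsilon)$ be a finite sum of terms $L^a\varepsilon^{-b}$ with $a,b\ge0$. If a $(1+\varepsilon)$-approximation can always be computed in time $m^{O(1)}T(L,\varepsilon)$, then*

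$$T(L,\varepsilon)\ge(L/\sqrt\varepsilon)^{q-1}\quad\text{for all }L\ge1,\ 0<\varepsilon\le1.$$

(b) *Assume SETH, and fix $q\ge3$ and $0<\gamma\le1$. No algorithm computes a $2^m$-approximation in time $m^{O(1)}L^{q-1-\gamma}$.*

(c) *Assume ETH. No algorithm computes a $2^m$-approximation for all $q$ in time $\psi(q)(mL)^{o(q)}$, for any function $\psi$.*

*Proof.* We apply Proposition 6 with $K=(q-1)k$, adding unused variables if necessary.

(a) For $\alpha\in[0,1]$, let $e(\alpha)$ be the maximum of $\alpha a+2(1-\alpha)b$ over the terms of $T$. Suppose that $e(\alpha)<q-1$ for some $\alpha$. By continuity we may take $\alpha$ rational with $0<\alpha<1$.

Choose $h=-\lceil(1-\alpha)k\rceil$ and $\varepsilon=\kappa^2/2$. Then $L=O(2^{\alpha k})$ and $1/\varepsilon=O(4^{(1-\alpha)k})$. For every $d$, we can thus decide $d$-SAT in time

$$K^{O(1)}\,2^{K\max\{\alpha,e(\alpha)\}/(q-1)}.$$

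The coefficient of $K$ in the exponent is less than one and independent of $d$. This contradicts SETH, so $e(\alpha)\ge q-1$ on $[0,1]$.

Given $L$ and $\varepsilon$, put $N=L/\sqrt\varepsilon$, and write $L=N^\alpha$ and $\varepsilon^{-1/2}=N^{1-\alpha}$. Then $T(L,\varepsilon)\ge N^{e(\alpha)}\ge N^{q-1}$.

(b) Choose a rational $\delta\in(0,1)$ with $(1+\delta)(q-1-\gamma)<q-1$, and put $h=\lceil\delta k\rceil$. Then $1+\kappa^2>2^m$ for large $k$, and $L=O(2^{(1+\delta)k})$. Since $q-1-\gamma\ge1$, the construction and the algorithm together take time $K^{O(1)}2^{(1+\delta)(q-1-\gamma)k}$. This contradicts SETH.

(c) Take $d=3$ and $h=k$. Again $1+\kappa^2>2^m$ for large $k$, and now $L=O(4^k)$. For each fixed $q$, we could decide 3-SAT in time $K^{O(1)}2^{\gamma_qK}$, where $\gamma_q\to0$ as $q\to\infty$. This contradicts ETH. □

Part (a) also excludes additive bounds such as $L^{q-1}+\varepsilon^{-(q-1)/2}$, so the costs of range and accuracy multiply. Proposition 1 attains $(L/\sqrt\varepsilon)^{q-1}$ as a count of linear programs. Under SETH this determines the exponent of $1/\varepsilon$ in the running time, up to logarithmic factors. Because each linear program takes time polynomial in $L$, the exponent of $L$ is determined only up to an additive constant independent of $q$.
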